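# Learning Hidden Markov Models with Extra States: Spurious Maxima Persist at Every Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Fitting more hidden states than the data require is a standard remedy for the local optima of the Baum–Welch algorithm. We show that no number of extra states makes the infinite-sample likelihood benign. We construct one hidden Markov model with 14 states such that, for every $m\ge14$, the population likelihood over $m$-state models has a strict local maximum. This maximum uses all $m$ states, attracts Baum–Welch, and is suboptimal by a constant independent of $m$. Enlarging the source makes the constant arbitrarily large. For each $m$, traps persist on an open set of positive, full-rank sources, which refutes the general form of a conjecture of Zhao and Poupart. Extra states do make the traps shallower: for sources of bounded size, their worst-case depth is $m^{-\Theta(1)}$.

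## 1 Introduction

Hidden Markov models (HMMs) are usually trained by the Baum–Welch algorithm (Baum et al., 1970), which can stop at a poor solution. Yang et al. (2017) describe the question of when this happens as open for several decades.

There are two natural hopes. One is that bad optima are an effect of small samples. Zhao and Poupart (2014) conjectured, from experiments, that EM is consistent for identifiable HMMs with finite alphabets. The other is that bad optima disappear when the fitted model has many more states than the source. Extra latent states help in experiments (Bengio and Frasconi, 1995; Buhai et al., 2020), and sufficient model order is known to remove spurious optima in several neighbouring problems. This leads to the question we study:

> *Given an HMM and infinite data from it, does the likelihood become free of spurious local maxima once the fitted model has enough states?*

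We prove that it does not. The maxima we find are strict, so they cannot be escaped by first moving idle states at no cost. Our contributions are as follows.

- In Section 3, we give a finite condition under which an $n$-gram model, written as an HMM, is a strict local maximum among all HMMs with the same number of states.
- In Section 4, we construct a fixed source for which this condition holds at every width $m\ge14$ (Theorem 4.1).
- In Section 4.4, we extend the traps to open sets of identifiable sources (Corollary 4.2). We also bound their worst-case depth above and below by powers of $1/m$ (Theorem 4.3).

### 1.1 Related Work

**Learning HMMs.** Yang et al. (2017) prove local convergence of Baum–Welch near the truth. Spectral methods learn full-rank HMMs (Hsu et al., 2012). Hardness results (Mossel and Roch, 2006) concern growing families of singular models and do not exhibit local maxima. We know of no earlier proof of a strict spurious maximum for the population likelihood of a well-specified, fully parameterized HMM, even at the true number of states.

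**Mixtures and linear systems.** Srebro (2007) asked the corresponding question for Gaussian mixtures, and Jin et al. (2016) found bad maxima when the weights are fixed. With free weights, over-parameterized gradient EM learns separated mixtures (Zhou et al., 2025). On the line, enough components remove all spurious maxima with positive weights (Balanov and Bendory, 2026). Sufficient order also removes spurious optima for scalar ARMA models (Åström and Söderström, 1974) and for LQG control (Zheng and Tang, 2026). Theorem 4.1 rules out a general statement of this kind for HMMs.

**Valleys of wide networks.** Venturi et al. (2019) relate spurious valleys to the intrinsic dimension of a network. Freeman and Bruna (2017) and Kuditipudi et al. (2019) build low-loss paths by freeing units and reusing them. Our upper bound on depth adapts that idea to hidden states.

**Predictors with partial memory.** Our maxima are finite-memory models, like the suffix automata of Ron et al. (1996). Varre et al. (2025) use the tower property to show that the conditional law given part of the history is a stationary point of the cross-entropy whenever the score depends only on that part. We use the same conditioning step for the nonzero parameters. The zero parameters decide whether the point is a maximum, and we treat them with a sequential analogue of the mixture gradient of Lindsay (1983).

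## 2 Problem Setting

**Notation.** Logarithms are natural. We write $H$ for entropy, $h$ for entropy rate, and $\operatorname{spr}$ for spectral radius.

### 2.1 Population Likelihood

An $m$-state HMM on a finite alphabet $\Sigma$ is a pair $\theta=(A,B)$ of row-stochastic transition and emission matrices. We call $m$ its *width*. For a word $x_{1:T}$ and a state path $v_{1:T}$, put

$$
w_\theta(v,x)=B(v_1,x_1)\prod_{t=2}^TA(v_{t-1},v_t)B(v_t,x_t),\qquad Z_\theta(x)=\sum_vw_\theta(v,x).
$$

A *source* is an HMM with an irreducible hidden chain. Its number of states is denoted by $r$. For a stationary source $X$, the population log-likelihood is

$$
\ell(\theta)=\lim_{T\to\infty}\tfrac1T\,\mathbb E\log Z_\theta(X_{1:T})=\inf_T\tfrac1T\,\mathbb E\log Z_\theta(X_{1:T}).\tag{1}
$$

The equality follows from $Z_\theta(xx')\le Z_\theta(x)Z_\theta(x')$. Any positive initial law for the model gives the same limit. We have $\ell\le\ell^*:=-h(X)$, and equality is attained when $m\ge r$.

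The *gap* of $\theta$ is $\ell^*-\ell(\theta)$. For $m\ge r$, its *depth* is the loss that must be accepted on the way to a global maximum:

$$
\operatorname{depth}(\theta)=\ell(\theta)-\sup_{\Gamma}\ \inf_{\theta'\in\Gamma}\ell(\theta').
$$

Here $\Gamma$ ranges over continuous paths from $\theta$ to $\{\ell=\ell^*\}$.

### 2.2 The Baum–Welch Algorithm

Let $\phi=(\mu,A,B)$ include an initial law, and let $Q_\phi(x)=\sum_v\mu(v_1)w_\theta(v,x)$. For a data distribution $D$ on $\Sigma^T$, put $L_D(\phi)=\mathbb E_D\log Q_\phi$.

The expected count of an entry $\phi_i$ is $\phi_i\,\partial_iL_D(\phi)$. The Baum–Welch map $\Psi_D$ replaces each entry by its expected count and normalizes each row.

### 2.3 Context Automata

Our sources $X$ have an aperiodic hidden chain in which each state emits one fixed letter. Exactly one state emits the marker $\sharp$.

We also allow an independent stationary source $Y$, the *side channel*, with one-letter marginal $\nu>0$. The observation is then $o_t=(X_t,Y_t)$, and $\ell$ and $\ell^*$ refer to this joint source. A constant $Y$ amounts to no side channel.

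**Definition 2.1 (Context automaton).** A context automaton for $X$ has $m$ states, a letter $\lambda(u)$ for each state $u$, and a partial transition function $(u,x)\mapsto u\cdot x$ with $\lambda(u\cdot x)=x$. It satisfies three conditions.

1. Exactly one state carries $\sharp$.
2. From that state, it can read every word that the source can emit after $\sharp$. Every state and transition is used by some such word.
3. For some $n$, all runs that read a common word of length $n$ end in the same state.

Let $U_t$ be the state after reading $X_t$. It is a function of the last $n$ letters. In stationarity, define

$$
\pi_u=\mathbb P(U_t=u),\qquad q(x\mid u)=\mathbb P(X_{t+1}=x\mid U_t=u).
$$

The HMM $\theta^\circ$ associated with the automaton has the nonzero entries

$$
A^\circ(u,u\cdot x)=q(x\mid u),\qquad B^\circ\big(u,(\lambda(u),y)\big)=\nu(y).
$$

It predicts $X$ by a conditional probability given a bounded context, and it treats $Y$ as independent noise.

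## 3 A Sufficient Condition for Strict Local Maxima

Raising a zero entry of $\theta^\circ$ lets a hidden path leave the run $U_t$. To first order, the path then follows the automaton from the wrong state until it dies or rejoins the run. We call such a path a *shadow*.

**Definition 3.1 (Stability).** For a transition $(u,x)$ and a state $v$, let $V_1=v$ and $V_{t+1}=V_t\cdot X_{t+1}$. Put

$$
\rho(u,x,v)=\mathbb E\left[\prod_{t=1}^{n}\frac{q(X_{t+1}\mid V_t)}{q(X_{t+1}\mid U_t)}\ \middle|\ U_0=u,\ X_1=x\right].\tag{2}
$$

The product is zero if the shadow meets an undefined transition. A state $v\ne u\cdot x$ is a *rival* for $(u,x)$ if $\lambda(v)=x$ or if $v$ is another successor of $u$. Let $\gamma$ be the maximum of $\rho$ over all transitions and their rivals. The automaton is *stable* if $\gamma<1$.

For a row $R$ of $A$ or $B$ that belongs to state $u$, write $\pi_R=\pi_u$.

**Proposition 3.2.** *For a stable automaton and any side channel, the following hold.*

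*(a) We have $\ell(\theta^\circ)=-H(X_1\mid U_0)-H(Y_1)$. For all $m$-state $\theta$ near $\theta^\circ$,*

$$
\ell(\theta)\le\ell(\theta^\circ)-\frac{1-\gamma}{2}\sum_R\pi_R\,\mathrm{KL}(\theta^\circ_R\,\|\,\theta_R).\tag{3}
$$

*(b) Let $D$ be the empirical law of $N$ independent sequences of length $T$ started at $\sharp$, where $N=\infty$ denotes their exact law. With probability tending to one as $T\to\infty$, uniformly in $N$, the function $L_D$ has a strict local maximum $\phi_D$. Baum–Welch converges to it linearly from a neighbourhood. Its matrices tend to $\theta^\circ$ in probability.*

*(c) Suppose there is no side channel. Let $\Lambda\ge2$ bound $m$, $n$, $|\Sigma|$, $1/(1-\gamma)$, the reciprocals of all $\pi_u$ and all nonzero $q(x\mid u)$, the expected hitting times of $\sharp$, and all partial products in (2). Then (3) holds whenever $\|\theta-\theta^\circ\|_1\le\Lambda^{-C}$, for an absolute constant $C$.*

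Stability is a restrictive condition. Suppose two states $v,w$ carry the same letter, allow the same next letters, and merge after one step. Averaging $\rho(u,x,v)$ over the transitions into $w$ gives

$$
\sum_{x'}q(x'\mid w)\,\frac{q(x'\mid v)}{q(x'\mid w)}=1.
$$

So for a source with full support, the automaton that stores the last $n\ge2$ letters is never stable. We need arbitrarily large automata in which every shadow is strictly penalized, while the source stays fixed.

## 4 The Likelihood Landscape at Every Width

### 4.1 A Source with Stable Automata of Every Size

**The frame.** Fix $0<\delta\le1/2$, and let

$$
\alpha=\frac{1+\delta}3,\qquad\beta=\frac{1-\delta}3,\qquad\eta=\frac{\delta^2}{200}.
$$

The letters are $\sharp,\mathtt a,\mathtt b,\mathtt c,\mathtt d,\mathtt e,\mathtt g,\mathtt p$. Each hidden state is named by the letter it emits. From $\sharp$, the source moves to $\mathtt c$ with probability $1-\eta$. Otherwise it enters a *track*, which eventually exits to $\mathtt p_0$ or $\mathtt p_1$. The deterministic transitions are

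$$
\mathtt p_0\to\sharp,\qquad \mathtt p_1\to\mathtt e_1\to\mathtt g\to\mathtt e_2\to\mathtt d\to\mathtt p_d,\qquad\mathtt c\to\mathtt p_c.
$$

From $\mathtt p_c$, the source moves to $(\sharp,\mathtt e_1,\mathtt c)$ with probabilities $(\alpha,\beta,\frac13)$. From $\mathtt p_d$, it moves to $(\sharp,\mathtt e_1,\mathtt d)$ with probabilities $(\beta,\alpha,\frac13)$.

The automaton has one state for each of $\sharp,\mathtt c,\mathtt d,\mathtt e,\mathtt g$. It has two states $\mathtt p[0],\mathtt p[1]$, with $\mathtt c\cdot\mathtt p=\mathtt p[0]$ and $\mathtt d\cdot\mathtt p=\mathtt p[1]$. We keep exactly the transitions that the source uses.

**The fixed track.** Set $\delta=1/2$ and $\varepsilon=10^{-4}$. The track has states $\mathtt a_0,\mathtt a_1,\mathtt b_0,\mathtt b_1$, and we call the subscript the *bit*. It is entered at $\mathtt a_1$ with conditional probability $10^{-9}$, and otherwise at $\mathtt a_0$.

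| State | Transition probabilities |
|---|---|
| $\mathtt a_0$ | $\varepsilon$ to $\mathtt a_0$; $1-\varepsilon$ to $\mathtt b_0$ |
| $\mathtt a_1$ | $0.01\varepsilon$ to $\mathtt a_1$; $0.99\varepsilon$ to $\mathtt a_0$; $1-\varepsilon$ to $\mathtt b_1$ |
| $\mathtt b_0$ | $0.001$ to $\mathtt b_0$; $0.999$ to $\mathtt p_0$ |
| $\mathtt b_1$ | $0.1$ to $\mathtt b_1$; $0.9$ to $\mathtt p_1$ |

This defines an irreducible source $X$ with 14 states. It is aperiodic because $\sharp\mathtt{cp}\sharp$ and $\sharp\mathtt{abp}\sharp$ both occur.

**The automata.** For $M\ge1$, add states $\mathtt a[1],\dots,\mathtt a[M]$ and $\mathtt b[0],\dots,\mathtt b[M+4]$. With $j^+=\min(j+1,M)$ and $k^-=\max(k-1,0)$, set

$$
\sharp\cdot\mathtt a=\mathtt a[1],\qquad\mathtt a[j]\cdot\mathtt a=\mathtt a[j^+],\qquad\mathtt a[j]\cdot\mathtt b=\mathtt b[j+4],\qquad\mathtt b[k]\cdot\mathtt b=\mathtt b[k^-],
$$

$$
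\mathtt b[0]\cdot\mathtt p=\mathtt p[1],\qquad\mathtt b[k]\cdot\mathtt p=\mathtt p[0]\quad(k\ge1).
$$

This gives $2M+12$ states. To get $2M+13$, split the $\mathtt e$-state according to whether the previous letter was $\mathtt p$ or $\mathtt g$. Every $m\ge14$ is obtained.

### 4.2 Spurious Maxima Persist at Every Width

**Theorem 4.1.** *Let $X$ be the 14-state source above. There is $c_0>0$ such that, for every side channel $Y$ and every $m\ge14$, the population likelihood over $m$-state HMMs has a strict local maximum $\theta^\circ$ with*

$$
\ell^*-\ell(\theta^\circ)\ \ge\ c_0+H(Y_1)-h(Y).
$$

*All $m$ states of $\theta^\circ$ have positive stationary probability, and $\theta^\circ$ attracts Baum–Welch in the sense of Proposition 3.2(b). Its depth is positive whenever $m\ge r$.*

With no side channel, this covers exact specification and every amount of over-parameterization. If $Y$ is a deterministic cycle on $k$ letters, the source has $14k$ states and $\ell^*\ge-\log8$. Yet $\ell(\theta^\circ)\le-\log k$ for every $m$. The model ignores a perfectly predictable signal, however many states it has.

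### 4.3 Proof Sketch

The states $\mathtt p[0]$ and $\mathtt p[1]$ are reached mostly from $\mathtt c$ and $\mathtt d$, and those visits fix their predictions. A visit from the track therefore faces a choice between two fixed bets on the bit. If the run takes the clearly better bet, a shadow that takes the other has expected ratio below one.

On the track, each further $\mathtt a$ divides the odds of bit 1 by about 100, and each further $\mathtt b$ multiplies them by 100. The automaton counts up and then down. It changes its bet when the odds cross one. Two different counter values change their bets at different times, so with positive probability the source exits while they disagree. This penalizes every wrong counter value.

Since the counter is capped at $M$, its odds are slightly inexact, and a shadow can profit from the error. We show that this gain is of order $\varepsilon\,10^{-4k}$ at level $k$, while the penalty stays above a larger multiple of $10^{-4k}$. The automata are thus stable, and Proposition 3.2 applies. Appendix C gives the full proof.

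### 4.4 Extensions and Perspectives

**Identifiable sources.** The traps do not depend on zeros or rank deficiency in the source. Call a source *regular* if all its parameters are positive and its transition and emission matrices have full row rank. Such sources are identifiable and can be learned by spectral methods (Hsu et al., 2012).

**Corollary 4.2.** *Fix $m\ge14$ and consider regular 14-state sources on 16 letters.*

*(a) For a nonempty open set of them, $\ell$ has a local maximum over $m$-state HMMs with positive depth and gap at least $c_0/2$.*

*(b) For every large enough $T$, there are a nonempty open set of them and a nonempty open set of initializations with the following property. Almost surely, for all large $N$, every iterate of Baum–Welch on $N$ sequences of length $T$ satisfies $\mathrm{KL}(P_T\|Q_\phi)\ge c_0T/2$. Here $P_T$ is the true law.*

Under any initialization with a positive density, the probability of failure therefore stays bounded away from zero as $N\to\infty$. This refutes the conjecture of Zhao and Poupart (2014) as a statement about identifiable discrete HMMs. It does not address their particular two-state examples.

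**The depth of the traps.** Width does help in a quantitative sense.

**Theorem 4.3.** *(a) For every $r$-state source, every $m>r$, and every $m$-state $\theta$ with $\ell(\theta)>-\infty$,*

$$
\operatorname{depth}(\theta)\le\frac rm\big(5+6\log m+\log|\Sigma|\big).
$$

*(b) There are absolute constants $c,C>0$ with the following property. For every $m\ge14$, some 13-state source on 8 letters has a strict $m$-state local maximum with gap at least $c$ and depth at least $m^{-C}$. Each of its states has stationary probability at least $m^{-C}$.*

**Limitations.** The maxima of Theorem 4.1 lie on the boundary of the parameter space, although they attract positive initializations. For the fixed source, some counter states are exponentially rare in $m$. The polynomial bound of Theorem 4.3(b) uses a source that depends on $m$, as do the open sets and the required sequence length in Corollary 4.2. We prove that random initialization fails with positive probability, but we do not show that this probability is large.

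## 5 Conclusion

Infinite data, identifiability and extra hidden states together do not remove the bad optima of HMM training. A fixed source can keep any number of states occupied with a counter while a constant amount of predictable structure goes unlearned. The barriers around these solutions shrink with the width, but in the worst case only polynomially. It remains open whether one regular source can have traps at all widths simultaneously.

## A Organization of the Appendix

Appendix B proves Proposition 3.2. Appendix C proves Theorem 4.1, Appendix D proves Corollary 4.2, and Appendix E proves Theorem 4.3.

An entry is *inactive* if it vanishes at $\theta^\circ$, and *active* otherwise. The entries $\mu(v)$ with $v\ne\sharp$ are also inactive. Let $s_R$ be the inactive mass in row $R$, and let $s=\sum_Rs_R$.

## B Proof of the Sufficient Condition

### B.1 The Population Likelihood

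Let $\Delta=\|\theta-\theta^\circ\|_1$ be small enough that all active entries are positive. Note that $s\le\Delta$.

**The automaton's own path.** Conditioning on the automaton state and using the independence of $Y$ gives

$$
\mathbb E\log\big[A(U_0,U_1)B(U_1,o_1)\big]=\ell_0-\sum_R\pi_R\,\mathrm{KL}(\theta_R^\circ\|\theta_R),\tag{4}
$$

where $\ell_0=-H(X_1\mid U_0)-H(Y_1)$. By the log-sum inequality,

$$
\mathrm{KL}(\theta^\circ_R\|\theta_R)\ge-\log(1-s_R)\ge s_R.\tag{5}
$$

**All other paths.** Let $\xi_t$ consist of the hidden states of $X$ and $Y$, the state $U_t$, and the letter $Y_t$. The pair formed by the hidden state of $X$ and $U_t$ returns to $(\sharp,\sharp)$ exactly when $X_t=\sharp$. It is therefore irreducible and aperiodic on its support. So $\xi_t$ is an irreducible finite Markov chain. Let $P$ be its kernel and $\varpi$ its stationary law.

Write $u$ for the automaton state in $\xi$, and $u',o'$ for the automaton state and observation in $\xi'$. Define

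$$
K_\theta\big((\xi,v),(\xi',v')\big)=P(\xi,\xi')\,\frac{A(v,v')B(v',o')}{A(u,u')B(u',o')}.
$$

Summing over paths shows that $\mathbb E[Z_\theta(o_{1:T})/w_\theta(U_{1:T},o_{1:T})]=a^\top K_\theta^{T-1}\mathbf 1$ for a vector $a\ge0$ independent of $T$. Jensen's inequality and (4) give

$$
\ell(\theta)\le\ell_0-\sum_R\pi_R\,\mathrm{KL}(\theta_R^\circ\|\theta_R)+\log\operatorname{spr}K_\theta.\tag{6}
$$

List first the pairs $(\xi,v)$ with $v=u$. Then

$$
K_\theta=\begin{pmatrix}P&E_\theta\\F_\theta&J_\theta\end{pmatrix}.
$$

Determinism of the automaton gives $E_{\theta^\circ}=0$, and condition 3 of Definition 2.1 gives $J_{\theta^\circ}^n=0$. Hence $\operatorname{spr}K_{\theta^\circ}=1$ and $\ell(\theta^\circ)\le\ell_0$. The reverse inequality follows from (4) and $Z_\theta\ge w_\theta$.

**Bounding the spectral radius.** Near $\theta^\circ$ we have $\operatorname{spr}J_\theta<1$. Put

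$$
G=E_\theta(I-J_\theta)^{-1}F_\theta\ge0,\qquad g=G\mathbf 1.
$$

Let $z=\operatorname{spr}K_\theta\ge1$, with nonnegative eigenvector $(f_1,f_2)$. Then

$$
f_2=(zI-J_\theta)^{-1}F_\theta f_1\le(I-J_\theta)^{-1}F_\theta f_1.
$$

So $f_1\ne0$ and $zf_1\le(P+G)f_1$. This implies $z\le\operatorname{spr}(P+G)$.

Let $\kappa$ be the largest expected hitting time of one fixed state of $P$. Summing $g-\varpi(g)$ until that time, and taking expectations, gives a solution of

$$
(I-P)f=g-\varpi(g)\mathbf 1,\qquad\|f\|_\infty\le\kappa\|g\|_\infty.
$$

Consequently,

$$
(P+G)(\mathbf 1+f)=\mathbf 1+f+\varpi(g)\mathbf 1+Gf\le\mathbf 1+f+\big(\varpi(g)+\kappa\|g\|_\infty^2\big)\mathbf 1.
$$

If $\kappa\|g\|_\infty\le1/2$, then $1/(1+f)\le1+2\kappa\|g\|_\infty\le2$ in every coordinate. Testing with the positive vector $\mathbf 1+f$ yields

$$
\log z\le\varpi(g)+4\kappa\|g\|_\infty^2.\tag{7}
$$

**The first-order term.** At $\theta^\circ$, the $(\xi,v)$ entry of $(I-J)^{-1}F\mathbf 1$ is the expectation of the product in (2) given $\xi_1=\xi$. The factors $\nu(Y_t)$ cancel.

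Every entry of $E_\theta$ has an inactive factor in its numerator, so $\|g\|_\infty=\mathcal O(s)$. Entries with two inactive factors contribute $\mathcal O(s^2)$. In the remaining entries, replace everything except the inactive factor by its value at $\theta^\circ$. This gives

$$
\varpi(g)=\sum_{i\text{ inactive}}\chi_i\,\theta_i+\mathcal O(s\Delta),
$$

where

$$
\chi_i=\begin{cases}\pi_u\,\rho(u,\lambda(v),v)&\text{for the entry }A(u,v),\\[2pt]\sum_u\pi_uA^\circ(u,v)\,\rho(u,x,v)&\text{for the entry }B(v,(x,y)).\end{cases}\tag{8}
$$

Here $\rho=0$ if the transition does not exist. To obtain (8), note that $\mathbb P(U_0=u,\,o_1=(x,y))=\pi_uq(x\mid u)\nu(y)$, and that the last two factors cancel the denominator of $K$.

In each nonzero term of (8), $v$ is a rival. Also $\sum_u\pi_uA^\circ(u,v)=\pi_v$. Hence $\chi_i\le\gamma\pi_R$ for every inactive entry $i$ in row $R$. By (7),

$$
\log z\le\big(\gamma+\mathcal O(\Delta)\big)\sum_R\pi_Rs_R.
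$$

Together with (5) and (6), this proves (3) once the $\mathcal O(\Delta)$ term is at most $(1-\gamma)/2$. This is part (a).

**Polynomial constants.** For part (c), use the maximum row-sum norm. If $\Delta\le1/(2\Lambda)$, all active entries are at least $1/(2\Lambda)$. So $K_\theta$ has norm and Lipschitz constant $\Lambda^{\mathcal O(1)}$.

The row sums of $J_{\theta^\circ}^j$ are bounded by expected partial products in (2). Therefore $\|(I-J_{\theta^\circ})^{-1}\|\le n\Lambda$. The positive vector $y=(I-J_{\theta^\circ})^{-1}\mathbf 1$ satisfies $J_\theta y\le y-\frac12\mathbf 1$ on a ball of radius $\Lambda^{-\mathcal O(1)}$. On this ball, $\operatorname{spr}J_\theta<1$ and $\|(I-J_\theta)^{-1}\|\le2n\Lambda$. The resolvent identity makes this inverse $\Lambda^{\mathcal O(1)}$-Lipschitz.

Finally, $\kappa\le\Lambda$ for the state $(\sharp,\sharp)$. Thus every implied constant above is $\Lambda^{\mathcal O(1)}$, which proves (c). ∎

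### B.2 Finite Data and Baum–Welch

Let $c_i$ be the $D$-average number of times that the automaton's path uses entry $i$, and let $c_R$ be the row total. Define $\phi_D$ by $(\phi_D)_i=c_i/c_R$.

Suppose that all active counts are positive and that, for some $\gamma'<1$,

$$
\partial_iL_D(\phi_D)<\gamma'c_R\quad\text{for every inactive entry }i\text{ in every row }R.\tag{9}
$$

For $x$ in the support of $D$, only one term of the polynomial $Q_\phi(x)$ has no inactive factor. It is the weight $W_\phi(x)$ of the automaton's path. Hence

$$
\mathbb E_D\log\frac{Q_\phi}{W_\phi}\le\sum_{i\text{ inactive}}\phi_i\,\partial_iL_D(\phi_D)+\mathcal O\big(s\|\phi-\phi_D\|_1\big).
$$

Arguing as in (4) and (5), we get near $\phi_D$ that

$$
L_D(\phi)-L_D(\phi_D)\le-(1-\gamma')\sum_Rc_R\,\mathrm{KL}\big((\phi_D)_R\|\phi_R\big).
$$

So $\phi_D$ is a strict local maximum.

The formula for $\Psi_D$ is smooth near $\phi_D$, including at points with unnormalized rows. It returns $\phi_D$ whenever $s=0$, because the posterior is then concentrated on one path. By (9), it multiplies each inactive entry by at most $\gamma'$. Thus, near $\phi_D$,

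$$
s(\Psi_D\phi)\le\gamma's(\phi),\qquad\|\Psi_D\phi-\phi_D\|_1\le C_1s(\phi).\tag{10}
$$

For small $s_0$, the set

$$
\mathcal N=\{\phi:\ s(\phi)\le s_0,\ \|\phi-\phi_D\|_1\le2C_1s_0\}
$$

is mapped into a compact subset of its interior, relative to the parameter space. Convergence from $\mathcal N$ is linear.

It remains to check (9). For an inactive entry of $\mu$ the derivative is zero, since only one state emits $\sharp$ at $\phi_D$.

For any other inactive entry, $\partial_iQ/W$ at $\phi_D$ is a sum over the time $t$ at which that entry is used. Apart from $\mathcal O(n)$ bounded end terms, the summand is a fixed function of $(U_{t-1},o_t,\dots,o_{t+n})$, continuous in $\phi_D$. The frequencies of these finitely many patterns converge in $L^1$ to their stationary values as $T\to\infty$. Averaging over $N$ sequences does not increase the $L^1$ error.

Therefore, in probability and uniformly in $N$, the matrices of $\phi_D$ tend to $\theta^\circ$, $c_R/T\to\pi_R$, and $\partial_iL_D(\phi_D)/T\to\chi_i\le\gamma\pi_R$. So (9) holds with $\gamma'=(1+\gamma)/2$, with probability tending to one. This proves (b). ∎

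## C Stability of the Automata

### C.1 The Frame

**Lemma C.1.** *For any track, suppose the run is in $\mathtt p[z]$ and the shadow is in $\mathtt p[1-z]$. The expected product of the remaining ratios is at most $1-\delta^2/2$ in each of these cases:*

1. *The previous letter was $\mathtt c$ or $\mathtt d$.*
2. *The source came from the track, and the conditional probability $t$ of bit $1-z$ satisfies $1-2t\ge3\delta/2$.*

*Proof.* In an excursion from $\sharp$, the track produces one letter $\mathtt p$ with probability $\eta$, and none otherwise. Each of $\mathtt p_c$ and $\mathtt p_d$ is visited with probability at least $(1-\eta)/6$. So the track accounts for at most a fraction $7\eta$ of the visits to either $\mathtt p$-state of the automaton.

The predictions on $(\sharp,\mathtt e)$ are therefore within $7\eta$ of $(\alpha,\beta)$ at $\mathtt p[0]$, and of $(\beta,\alpha)$ at $\mathtt p[1]$. Since $\beta\ge1/6$ and $\eta\le1/800$, each ratio exceeds its nominal value by a factor of at most

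$$
\frac{1+42\eta}{1-42\eta}\le1+100\eta=1+\frac{\delta^2}2.
$$

On $\sharp$ or $\mathtt e$ the two paths merge. On $\mathtt c$ or $\mathtt d$ the shadow dies. In case 1, the nominal expectation is $\alpha\cdot\frac\beta\alpha+\beta\cdot\frac\alpha\beta=\frac23\le1-\delta^2$. In case 2, it is

$$
(1-t)\frac\beta\alpha+t\frac\alpha\beta=1+\frac{2\delta\,(\delta-(1-2t))}{1-\delta^2}\le1-\delta^2.
$$

Finally, $(1-\delta^2)(1+\delta^2/2)\le1-\delta^2/2$. ∎

**Lemma C.2.** *If $v$ is another successor of $u$, then $\rho(u,x,v)=0$ unless $\{x,\lambda(v)\}=\{\mathtt a,\mathtt b\}$. If the $\mathtt e$-state is split, then $\rho=0$ also when one copy is a rival of the other.*

*Proof.* The possible next letters lie in the following sets.

| Letter | $\sharp$ | $\mathtt a$ | $\mathtt b$ | $\mathtt p$ | $\mathtt c,\mathtt d$ | $\mathtt e$ | $\mathtt g$ |
|---|---|---|---|---|---|---|---|
| Next | $\mathtt a,\mathtt c$ | $\mathtt a,\mathtt b$ | $\mathtt b,\mathtt p$ | $\sharp,\mathtt e,\mathtt c,\mathtt d$ | $\mathtt p$ | $\mathtt g,\mathtt d$ | $\mathtt e$ |

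No automaton state has both a $\mathtt c$-transition and a $\mathtt d$-transition. Any two distinct letters that can follow one state thus have disjoint sets of next letters, except for the pair $\mathtt a,\mathtt b$. So the first factor of (2) vanishes. The two copies of $\mathtt e$ are followed only by $\mathtt g$ and only by $\mathtt d$, respectively. ∎

### C.2 The Fixed Track

By *odds* we mean $\mathbb P(\text{bit }1)/\mathbb P(\text{bit }0)$. Put $\omega_k=10^{1-2k}$.

**Lemma C.3.** *Given that the run is in $\mathtt b[k]$, or given any one transition into $\mathtt b[k]$, the odds are at least $(1-\varepsilon)\omega_k$. For $k\ge1$, they are also at most $(1+\varepsilon)\omega_k$.*

*Proof.* Both $\mathtt a$-states of the source continue with probability $\varepsilon$. After $\sharp\mathtt a^j$, bit 1 therefore has probability $10^{-9}100^{1-j}=\omega_{j+4}$.

Given $\mathtt a[M]$, the number of $\mathtt a$'s equals $M$ with probability $1-\varepsilon$ and is otherwise larger. So given any $\mathtt a[j]$, bit 1 has probability in $[(1-\varepsilon)\omega_{j+4},\omega_{j+4}]$. Since $\omega_5=10^{-9}$, the odds lie in $[(1-\varepsilon)\omega_{j+4},(1+\varepsilon)\omega_{j+4}]$.

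The first $\mathtt b$ leaves the odds unchanged, and each further $\mathtt b$ multiplies them by 100. This proves the bounds given the last $\mathtt a$-state and the number of $\mathtt b$'s. The events in the lemma are disjoint unions of such events, and the bounds survive taking unions. ∎

At odds $\omega$, a letter $\mathtt b$ is followed by another with probability

$$
f(\omega)=\frac{10^{-3}+10^{-1}\omega}{1+\omega}\in[10^{-3},10^{-1}].
$$

This function is increasing and concave, with $f'\le1/10$. In particular, $f(t\omega)\le tf(\omega)$ for $t\ge1$. The prediction $q_k:=q(\mathtt b\mid\mathtt b[k])$ is $f$ evaluated at the odds given $\mathtt b[k]$. By Lemma C.3, it decreases in $k$.

Let $\sigma(k,i;\omega)$ be the expected product of the remaining ratios when the run is in $\mathtt b[k]$, the shadow is in $\mathtt b[i]$, and the odds are $\omega$. It equals one if $i=k$. For $i\ne k$, call $\omega$ *admissible* if

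$$
\omega\le(1+\varepsilon)\omega_k\ \text{ when }i<k,\qquad\omega\ge(1-\varepsilon)\omega_k\ \text{ when }i>k.
$$

**Lemma C.4.** *If $i\ne k$ and $\omega$ is admissible, then*

$$
\sigma(k,i;\omega)\le1-\tfrac1{20}\,10^{-4\min(k,i)}.
$$

*Proof.* Write $f=f(\omega)$. Conditioning on the next letter gives

$$
\sigma(k,i;\omega)=w_b\,\sigma(k^-,i^-;100\omega)+w_p\,\varphi,
$$

where

$$
w_b=\frac{fq_i}{q_k},\qquad w_p=\frac{(1-f)(1-q_i)}{1-q_k}\ge0.81,
$$

and $\varphi$ is the expected product after $\mathtt p$. Direct calculation gives

$$
w_b+w_p=1+\zeta,\qquad\zeta=\frac{(f-q_k)(q_i-q_k)}{q_k(1-q_k)}.
$$

If $k^-\ne i^-$, then $100\omega$ is admissible for $(k^-,i^-)$. We induct on $\max(k,i)$, so in every case $\sigma(k^-,i^-;100\omega)\le1$.

*Case 1: $\min(k,i)=0$.* The letter $\mathtt p$ sends the two paths to different states, and it multiplies the odds by a number in $[0.9,1]$.

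If $i=0<k$, the odds after $\mathtt p$ are at most $1/7$. Also $f/q_k\le\frac{1+\varepsilon}{1-\varepsilon}\le1+3\varepsilon$, so $\zeta\le\varepsilon/3$.

If $k=0<i$, then $\omega\ge9$, and the odds after $\mathtt p$ are at least $7$. Also $q_0-f\le0.1-f(9)\le0.01$, so $\zeta\le1/90$.

In both situations, Lemma C.1 applies with $t\le1/8$ and gives $\varphi\le7/8$. Hence

$$
\sigma\le1+\frac1{90}-\frac{0.81}8<1-\frac1{20}.
$$

*Case 2: $l=\min(k,i)\ge1$.* Both paths go to $\mathtt p[0]$ on $\mathtt p$, so $\varphi=1$.

If $i<k$, then $q_i>q_k$, $f-q_k\le\varepsilon\omega_k/5$, and $w_b\ge f\ge10^{-3}$.

If $i>k$, then $q_i<q_k$, $q_k-f\le\varepsilon\omega_k/5$, and $w_b\ge\frac{1-\varepsilon}{1+\varepsilon}10^{-3}$.

In both situations, $w_b\ge9\cdot10^{-4}$ and $|q_i-q_k|\le(1+\varepsilon)\omega_l/10$. Therefore

$$
\zeta\le\frac{\varepsilon(1+\varepsilon)\,\omega_l^2}{50\cdot9\cdot10^{-4}}\le0.23\cdot10^{-4l}.
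$$

The induction hypothesis now gives

$$
\sigma\le1+0.23\cdot10^{-4l}-\frac{9\cdot10^{-4}}{20}\,10^{-4(l-1)}=1-0.22\cdot10^{-4l}.\qquad∎
$$

### C.3 Proof of Theorem 4.1

**Finite context.** Two runs that read the same word carry the same letter after one step. If they are in distinct $\mathtt a$-states, they merge or reach $\mathtt b$-states within $M$ steps. Distinct $\mathtt b$-states merge or reach $\mathtt p$-states within $M+4$ steps. Distinct $\mathtt p$-states merge on every common letter, and distinct $\mathtt e$-states have no common letter. So Definition 2.1 holds with $n=m$.

**Rivals with the same letter.** Lemma C.2 handles $\mathtt e$. Lemmas C.3 and C.4 handle $\mathtt b$. Lemma C.1 handles $\mathtt p$, with $t\le1/8$ for transitions from the track, as in Case 1 above.

For $\mathtt a$, all ratios equal one up to and including the first $\mathtt b$. If the paths have merged by then, the product is one. Otherwise the run and the shadow enter $\mathtt b[j+4]$ and $\mathtt b[i+4]$, with $i\ne j$.

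Condition on the total number $l$ of $\mathtt a$'s, so that $j=\min(l,M)$. The odds are $\omega_{l+4}/(1-\omega_{l+4})\le(1+\varepsilon)\omega_{j+4}$. If $i>j$, then $j<M$, so $l=j$ and the odds are at least $\omega_{j+4}$. They are admissible in both cases, and Lemma C.4 gives a conditional expectation below one. An immediate exit has positive probability and leaves the paths unmerged. Hence $\rho<1$.

**Rivals with a different letter.** By Lemma C.2, only $u=\mathtt a[j]$ remains. Its successors are $\mathtt a[j^+]$ and $\mathtt b[k]$, where $k=j+4$. The shadow survives only if the next letter is $\mathtt b$.

Suppose the run is in $\mathtt b[k]$, with odds $\omega$, and the shadow is in $\mathtt a[j^+]$. Then $100\omega$ is admissible for $(k-1,j^++4)$ by Lemma C.3. Since $\omega\le2\cdot10^{-9}$,

$$
\rho=\frac{f(\omega)(1-\varepsilon)}{q_k}\,\sigma(k-1,j^++4;100\omega)\le(1+100\omega)(1-\varepsilon)<1.
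$$

Suppose instead that the run is in $\mathtt a[j^+]$ and the shadow is in $\mathtt b[k]$. The odds $\omega$ are at most $(1+\varepsilon)\omega_{j^++4}$, so

$$
\rho=q_k\,\sigma(j^++4,k-1;\omega)\le\tfrac1{10}.
$$

There are finitely many rivals, so the automaton is stable and Proposition 3.2 applies.

**The gap.** By Proposition 3.2(a),

$$
\ell^*-\ell(\theta^\circ)=\mathbb E\,\mathrm{KL}\big(\mathbb P(X_1\in\cdot\mid X_{\le0})\,\big\|\,q(\cdot\mid U_0)\big)+H(Y_1)-h(Y).\tag{11}
$$

After the word $\sharp\mathtt{abp}$, the letter $\mathtt c$ is impossible. The automaton is then in $\mathtt p[0]$, where $q(\mathtt c\mid\mathtt p[0])\ge\frac13-7\eta\ge0.3$. So the divergence is at least $-\log0.7\ge0.3$. We may take

$$
c_0=0.3\,\mathbb P(X_{1:4}=\sharp\mathtt{abp})>0,
$$

which does not depend on $m$ or $Y$.

Finally, every path to a global maximum crosses a small sphere around $\theta^\circ$. On that sphere, (3) gives a uniform positive loss. So the depth is positive. ∎

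## D Traps for Identifiable Sources

Let $Y$ be a sequence of independent fair bits. Then $(X,Y)$ is a 14-state source on 16 letters. Regular sources form an open dense set, so it suffices to prove both claims for all sources close to this one. Primes denote quantities for the perturbed source.

**Proof of Corollary 4.2(a).** By (1), $\ell$ is an infimum of functions that are jointly upper semicontinuous in the source and in $\theta$. So $\ell$ is jointly upper semicontinuous. The entropy rate is an infimum of continuous functions, so $\ell^*$ is lower semicontinuous in the source.

If $\theta$ is positive, then $Z_\theta(xx')\ge(\min A)\,Z_\theta(x)Z_\theta(x')$. The limit in (1) is then uniform over sources. Hence $\ell(\theta)$ is continuous in the source for each positive $\theta$.

Choose a closed ball around $\theta^\circ$ on which (3) holds. Choose $\zeta>0$ such that $\ell\le\ell(\theta^\circ)-3\zeta$ on its sphere. Mixing the rows of $\theta^\circ$ with weight $t$ on the uniform rows lowers $\ell$ by at most $-2\log(1-t)$. So some positive $\theta_1$ inside the ball has $\ell(\theta_1)>\ell(\theta^\circ)-\zeta$.

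By compactness, every sufficiently close source satisfies:

- $\ell'\le\ell(\theta^\circ)-2\zeta$ on the sphere;
- $\ell'(\theta_1)>\ell(\theta^\circ)-\zeta$;
- $\ell'\le(\ell^*)'-c_0/2$ on the whole ball.

The maximum of $\ell'$ over the ball is attained off the sphere. It is a local maximum with depth at least $\zeta$ and gap at least $c_0/2$. ∎

**Proof of Corollary 4.2(b).** Let $D$ be the exact law of $T$ observations started at $\sharp$. By Appendix B.2, $L_D(\phi_D)/T\to\ell(\theta^\circ)$. Also $H(D)/T\to-\ell^*$. Fix $T$ so large that (9) holds and $\mathrm{KL}(D\|Q_{\phi_D})\ge3c_0T/4$. Take $\mathcal N$ as in Appendix B.2, small enough that $L_D\le L_D(\phi_D)$ on it.

Each sequence contributes at most $T$ to any expected count. Replacing $D$ by $D'$ therefore changes each count by at most $T\|D-D'\|_1$. The row totals are bounded below on $\mathcal N$. By the strict inclusion that follows (10), for $D'$ close to $D$ the map $\Psi_{D'}$ sends $\mathcal N$ into itself wherever it is defined. It is defined along every orbit with a positive start, because Baum–Welch does not decrease $L_{D'}$.

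For a source close to ours, including its initial law, $P_T$ is close to $D$. Almost surely, the same is true of its empirical law for all large $N$. So every orbit that starts at a positive point of $\mathcal N$ stays in $\mathcal N$. By lower semicontinuity of KL and compactness, $\mathrm{KL}(P_T\|Q_\phi)\ge c_0T/2$ throughout $\mathcal N$. ∎

## E The Depth of the Traps

### E.1 The Upper Bound

First mix each row of $\theta$ with the uniform row, raising the uniform weight from $0$ to $1/m$. Along this path, $\ell$ drops by at most $-2\log(1-1/m)\le4/m$. The endpoint $\theta'$ has transition entries at least $m^{-2}$ and emission entries at least $(m|\Sigma|)^{-1}$.

Draw $X_{1:T}$ from the source, and then draw a path $v$ with probability $w_{\theta'}(v,X)/Z_{\theta'}(X)$. Some set $I$ of $r$ states receives at most $rT/m$ visits in expectation. Fix one set $I$ that works for infinitely many $T$.

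Let $k(v)$ count the visits of $v$ to $I$. Let $\bar v$ be the path obtained by replacing them with one fixed state outside $I$. Each replacement changes at most two transition factors and one emission factor. Hence

$$
w_{\theta'}(\bar v,X)\ge w_{\theta'}(v,X)\,(m^5|\Sigma|)^{-k(v)}.
$$

For each path $v'$ that avoids $I$, we have $\sum_{v:\bar v=v'}m^{-k(v)}\le(1+r/m)^T$. Writing $Z^I$ for the total weight of the paths that avoid $I$, we get

$$
\sum_vw_{\theta'}(v,X)\,(m^6|\Sigma|)^{-k(v)}\le e^{rT/m}Z^I(X).
$$

Jensen's inequality for the random path gives

$$
\mathbb E\log Z^I\ge\mathbb E\log Z_{\theta'}-\frac{rT}m\big(1+\log(m^6|\Sigma|)\big).
$$

The quantity $Z^I$ does not involve the rows of the states in $I$. So every $\theta''$ that agrees with $\theta'$ on the other rows satisfies

$$
\ell(\theta'')\ge\ell(\theta)-\frac4m-\frac rm\big(1+\log(m^6|\Sigma|)\big).
$$

Move the rows in $I$ linearly to a closed copy of the source. At the endpoint, $Z$ dominates the true law, so $\ell=\ell^*$. This proves Theorem 4.3(a). ∎

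### E.2 The Lower Bound

**Construction.** Let $M=m-8$, $\delta=1/(6M)$, and $\tau=1/(2M-3)$. Use the frame of Section 4.1 with a three-state track, so that the source has 13 states.

The track starts at $\mathtt a$ and moves to $\mathtt b_0$. From $\mathtt b_z$, it exits to $\mathtt p_z$ with probability $1/M$. Otherwise it emits another $\mathtt b$. In that case bit 1 stays 1, and bit 0 stays 0 with probability $2^{-2\tau}$. The source is irreducible and aperiodic as before.

Add states $\mathtt a,\mathtt b[1],\dots,\mathtt b[M]$ to the frame's automaton, with

$$
\mathtt a\cdot\mathtt b=\mathtt b[1],\qquad\mathtt b[j]\cdot\mathtt b=\mathtt b[j^+],\qquad\mathtt b[M]\cdot\mathtt p=\mathtt p[1],\qquad\mathtt b[j]\cdot\mathtt p=\mathtt p[0]\quad(j<M).
$$

This is a context automaton with $m$ states and $n=m$.

**Stability.** After $\sharp\mathtt{ab}^j\mathtt p$, bit 0 has probability $2^{-2\tau(j-1)}$. This is at least $2^{\tau}/2$ for $j<M$, and at most $2^{-\tau}/2$ for $j\ge M$. Both $2^\tau-1$ and $1-2^{-\tau}$ are at least $\tau/2\ge3\delta/2$. So Lemma C.1 applies after every such word.

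All $\mathtt b$-states make the same prediction, so ratios between them equal one. If the run and the shadow are in distinct $\mathtt b$-states, then after some number $l<M$ of further $\mathtt b$'s exactly one of them is in $\mathtt b[M]$. The source exits at that moment with probability

$$
\frac{(1-1/M)^l}{M}\ge\frac1{3M}.
$$

This exit contributes a factor of at most $1-\delta^2/2$. Every other exit contributes at most one. Lemmas C.1 and C.2 cover the remaining rivals, since $\mathtt a$ and $\mathtt b$ now never follow the same state. Hence $\gamma\le1-\delta^2/(6M)$.

**Depth.** The expected hitting time of $\sharp$ is $\mathcal O(M)$ from the track and $\mathcal O(1)$ from the frame. Since $\eta M\le1$, the expected return time to $\sharp$ is $\mathcal O(1)$. Each automaton state is visited in an excursion with probability at least $\eta/3$. So $\pi_u=\Omega(m^{-2})$.

Every nonzero $q(x\mid u)$ is also $\Omega(m^{-2})$. In a nonzero product (2), only the first factor and the factor on leaving distinct $\mathtt p$-states can differ from one. Thus Proposition 3.2(c) applies with $\Lambda=m^{\mathcal O(1)}$.

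On the sphere of radius $\Delta=\Lambda^{-C}$, Pinsker's inequality gives $\sum_R\mathrm{KL}(\theta^\circ_R\|\theta_R)\ge\Delta^2/(4m)$. By (3), every path that leaves the ball loses at least $m^{-\mathcal O(1)}$.

**Gap.** The single $\mathtt e$-state predicts $\mathtt g$ and $\mathtt d$ with probability $1/2$ each, although the past determines which one occurs. This state is visited in an excursion with probability at least $(1-\eta)/6$, so $\pi_{\mathtt e}=\Omega(1)$. By (11), the gap is at least $\pi_{\mathtt e}\log2$.

In particular, the ball contains no global maximum, so the depth is at least $m^{-\mathcal O(1)}$. This proves Theorem 4.3(b). ∎
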